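# Minimax High-Probability Regret for Smooth Strongly Convex Bandit Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the minimax high-probability regret of bandit convex optimization with smooth, strongly convex losses of bounded condition number. Over all convex bodies in $\mathbb R^d$, against an oblivious adversary and at confidence $1-\delta$, it is
$$\widetilde\Theta\Big(\min\big\{T,\ d\sqrt T+d^{3/4}\sqrt{T\log(1/\delta)}\big\}\Big).$$
The first term closes the gap between Shamir's $d\sqrt T$ lower bound and Hazan and Levy's $d^{3/2}\sqrt T$ upper bound, with no assumption on the location of the optimum. The second term is the cost of confidence. Its coefficient $d^{3/4}$ exceeds the coefficient $d^{1/2}$ of linear bandits, and it is necessary even for one fixed loss with condition number 3. We also show that an algorithm with near-optimal median regret must have a regret tail that grows linearly in $\log(1/\delta)$.

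## 1 Introduction

In bandit convex optimization, a learner repeatedly picks a point of a convex body and sees one noisy value of the current loss. Smooth, strongly convex losses form the basic curved class, and their minimax regret on general domains has remained open. Shamir [19] proved a lower bound of order $d\sqrt T$. Hazan and Levy [12] obtained expected regret $\widetilde O(d^{3/2}\sqrt T)$. Ito [14] reached $\widetilde O(d\sqrt T)$ when the optimum lies well inside the domain, which excludes active constraints.

Less is known about the tail of the regret. Zhang, Zhang and Mo [20] ask whether bandit feedback raises the cost of confidence $1-\delta$ from $\sqrt{\log(1/\delta)}$ to $\log(1/\delta)$ for strongly convex losses. Using quadratic losses, they state a lower bound of order $\log(1/\delta)$ for $\delta\ge T^{-0.068}$. On that range the bound is $O(\log T)$, far below the $\sqrt T$ regret that is already unavoidable. It therefore leaves the minimax quantile undetermined.

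We answer both questions for smooth, strongly convex losses. Write $\kappa$ for the condition number.

- On every convex body, we give an algorithm with regret $\widetilde O\big(\sqrt{\kappa T}\,(d+d^{3/4}\sqrt{\log(1/\delta)})\big)$ with probability $1-\delta$. All its queries are feasible.
- We prove a matching lower bound for $\kappa=3$. The term $d^{3/4}\sqrt{T\log(1/\delta)}$ is forced on an explicit polytope that depends only on $d$.
- We identify when the linear confidence cost occurs. An algorithm with median regret $O(d\sqrt T)$ has $(1-\delta)$-quantile $\Omega(\min\{T,\sqrt T\log(1/\delta)\})$ on some instance.

## 2 Related Work

### 2.1 Bandit convex optimization

For general bounded convex losses, the kernel method of Bubeck, Eldan and Lee [5] and the information-theoretic analysis of Lattimore [15] give $\mathrm{poly}(d)\sqrt T$ regret. The current bounds are $\widetilde O(d^{3/2}\sqrt T)$, by Bakhtiari, Jamieson, Lattimore and Ratliff [2], and $\widetilde\Omega(d^{4/3}\sqrt T)$, by Rajaraman and Han [17]. A $d\sqrt T$ guarantee thus needs additional structure. For our class, the bound of [12] is $\widetilde O(d\sqrt{(d+\kappa)T})$.

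We follow Ito [14] in running continuous exponential weights on quadratic surrogates. We explore at a scale nearly $\sqrt d$ times larger. This is possible because of a theorem of Bizeul and Klartag [3] on isotropic convex bodies.

### 2.2 High-probability regret

For linear losses, the results of Zimmert and Lattimore [21] give regret $\widetilde O\big(\sqrt{dT(d+\log(1/\delta))}\big)$. For $k$-armed bandits, Gerchinovitz and Lattimore [10] show that not knowing $\delta$ forces a linear dependence on $\log(1/\delta)$. Theorem 3 is the analogue for our class. He and Zhang [13] prove lower bounds for general convex losses that depend on both the domain and $\log(1/\delta)$.

### 2.3 Techniques

Offsetting the variance of an estimator by a linear bonus is due to Abernethy and Rakhlin [1]. Our design lemma is a mean-constrained form of the Kiefer–Wolfowitz theorem, close to the log-determinant design of Foster et al. [9]. Restarting once the regret is negative appears in [5, 8, 11]. Averages of independent samples are used for exploration in [5]. Our lower bound uses the standard family of mutually unbiased chirp vectors [7].

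The new ingredients are a bias estimate for an average of about $\sqrt d$ design points, and a smooth hard instance showing that the resulting variance cannot be avoided.

## 3 Problem Setup

### 3.1 The Protocol

In round $t=1,\dots,T$, with $T\ge2$, the adversary fixes a loss $f_t$, possibly using the past. The learner then draws $X_t\in\mathcal K$ and observes $Y_t=f_t(X_t)+\varepsilon_t$. We write $\mathbb E_t$ for expectation given the past and $f_t$.

The Euclidean norm is $|\cdot|$, its unit ball is $\mathbb B$, and $\|v\|_S^2=v^\top Sv$. For a convex body $J$ with $0$ in its interior, $\|v\|_J=\inf\{s>0:v\in sJ\}$. The letters $c,C$ denote positive absolute constants. The notation $\widetilde O$ hides powers of $\log(2dT)$, and never powers of $\log(1/\delta)$.

### 3.2 Performance Metrics

Let $R_T(x)=\sum_{t\le T}(f_t(X_t)-f_t(x))$ and $R_T=\max_{x\in\mathcal K}R_T(x)$. The minimax $(1-\delta)$-quantile of a class is the infimum of all $b$ such that some algorithm has $\mathbb P(R_T\le b)\ge1-\delta$ on every instance in the class.

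### 3.3 Assumptions

**Assumption 1 (Domain).** $\mathcal K\subset\mathbb R^d$ is a known compact convex set with nonempty interior.

**Assumption 2 (Losses).** Each $f_t:\mathcal K\to[0,1]$ is $\alpha$-strongly convex and has a $\beta$-Lipschitz gradient. The learner knows $\alpha$ and $\beta$. We set $\kappa=\beta/\alpha$.

**Assumption 3 (Noise).** Given the past, $f_t$, and the learner's randomization in round $t$, the noise $\varepsilon_t$ is centered and 1-sub-Gaussian. Zero noise is allowed.

**Assumption 4 (Oblivious adversary).** The sequence $f_1,\dots,f_T$ is fixed in advance.

## 4 Main Results

Complete proofs are in Appendices A–D. Throughout, $\psi=C\log^{c_0}(2d)\ge1$ is the quantity in Lemma 1, where $c_0$ is an absolute constant.

### 4.1 High-Probability Regret on Every Convex Body

Rescale space so that $\alpha=1$ and $\beta=\kappa$. Fix $x_0\in\mathcal K$. For sufficiently large absolute constants $c_1,c_2,c_3$, put
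$$B=c_1\sqrt{\log T},\qquad L=\log\frac{6T^2}{\delta},\qquad m=\lceil\kappa\sqrt d\,\rceil,\qquad \gamma=\frac1{B\psi\sqrt\kappa},$$
$$H=c_2B\Big(\frac{d\sqrt T}{\gamma}+\sqrt{mdTL}\Big),\qquad \eta=\frac dH,\qquad \zeta=\frac{H}{2T\sqrt m},\qquad A=c_3\log T.$$
If $H>T$, play arbitrarily. Otherwise the algorithm runs in epochs. Round $t$ of an epoch proceeds as follows, with all sums restricted to that epoch.

1. **Weights.** Define
$$Q_t(x)=H|x-x_0|^2+\sum_{s<t}|x-\mu_s|^2,\qquad F_t(x)=\frac{Q_t(x)}{16}+\sum_{s<t}\langle\hat g_s-\rho_s^2b_s,\,x-\mu_s\rangle.$$
Let $\mu_t$ and $\Lambda_t$ be the mean and covariance of the density $p_t\propto e^{-\eta F_t}$ on $\mathcal K$. If $Q_t(\mu_t)>AH$, start a new epoch before playing.

2. **Design.** Put $n_t=H+t-1$ and $\rho_t^2=H/n_t$. Apply Lemma 2 to $J_t=(\mathcal K-\mu_t)\cap\rho_t\mathbb B$ and $\zeta$. It returns a vector $b_t$ and a distribution $\pi_t$ on $J_t$ with mean $\nu_t$ and covariance $S_t$.

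3. **Action.** Independently draw $V_1,\dots,V_m\sim\pi_t$ and $W_t\sim\mathcal N(0,\gamma^2\Lambda_t)$. Put $U_t=\frac1{2m}\sum_lV_l$. On the event $E_t=\{\mu_t+2W_t\in\mathcal K\}$, play $\mu_t+U_t+W_t$, which is feasible by convexity. Otherwise play $\mu_t$.

4. **Estimate.** The vector $Z_t=U_t-\nu_t/2+W_t$ is centered, with covariance $\Sigma_t=S_t/(4m)+\gamma^2\Lambda_t$. Let $E'_t=\{\|Z_t\|^2_{\Sigma_t^{-1}}\le B^2d/\zeta\}$, and let $\bar Y_t$ be $Y_t$ clipped to $[-B,B]$. Set
$$\hat g_t=\mathbf 1_{E_t\cap E_t'}\,\bar Y_t\,\Sigma_t^{-1}Z_t .$$

**Theorem 1 (Upper bound).** *Under Assumptions 1–3, for every $\delta\in(0,1)$ and every fixed $x\in\mathcal K$, with probability at least $1-\delta$,*
$$R_T(x)\le C\sqrt{\kappa T}\Big(\psi\,d\log^2T+d^{3/4}\sqrt{\log(T/\delta)}\,\log^{3/2}T\Big).$$
*Under Assumption 4 the best comparator is fixed, so the same bound holds for $R_T$.*

The bound involves no barrier parameter, inradius or distance from the optimum to the boundary.

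**Proof sketch.** (See Appendix B.) The Gaussian $W_t$ is almost as wide as $p_t$, and it estimates a smoothed gradient with negligible bias. This yields the term $d\sqrt{\kappa T}$. However, its variance at an extreme comparator can be very large.

The design controls that variance, at the cost of a bias from curvature. Averaging $m$ design points multiplies the variance by $m$ and leaves a relative bias of order $\kappa\sqrt d/m$. With $m\approx\kappa\sqrt d$, the variance is $\kappa d^{3/2}$ times an affine function of the comparator, and the bonus $b_t$ offsets it. The restart rule handles comparators far outside the ball of radius $\rho_t$.

### 4.2 Matching Lower Bounds

In the next two theorems the noise is standard Gaussian. Each instance uses one fixed loss satisfying Assumption 2 with $\alpha=1/8$ and $\beta=3/8$.

**Theorem 2 (Lower bound).** *Let $d\ge7$ and $\delta\le1/8$.*

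*(a) There is a polytope $\mathcal K\subset\mathbb R^d$, depending only on $d$, on which every algorithm has an instance with*
$$\mathbb P\Big(R_T\ge c\min\big\{T,\ d^{3/4}\sqrt{T\log(1/\delta)}\big\}\Big)>\delta .$$

*(b) On $\mathcal K=\mathbb B$, every algorithm has an instance with $\mathbb P(R_T\ge c\min\{T,d\sqrt T\})>\delta$.*

Part (b) is a quantile form of Shamir's bound [19], included for completeness.

**Proof sketch.** (See Appendix C.) The polytope is a truncated cone over $\Theta(d^2)$ nearly orthogonal vectors. Each alternative tilts a quadratic toward one edge of the cone. When a query is written in terms of the edges, any coefficient above a fraction of order $d^{-1/2}$ of the total can be recovered by smooth thresholding. A perturbation with bounded Hessian then erases what that coefficient would reveal about the other edges. The remaining information is smaller by a factor $\sqrt d$ than for a linear tilt.

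### 4.3 The Cost of Not Knowing the Confidence Level

**Theorem 3 (Median versus tail).** *Let $\mathcal K=\mathbb B$, and suppose an algorithm has $\mathbb P(R_T\le R)\ge1/2$ on every instance, where $R>0$. Let $\delta\le1/8$ and $\Delta=\min\{T,\ dT\log(1/\delta)/R\}$. If $\Delta\ge1024R$, then $\mathbb P(R_T\ge c\Delta)>\delta$ on some instance.*

The proof is in Appendix D. For $R\asymp d\sqrt T$ the bound is $\min\{T,\sqrt T\log(1/\delta)\}$. So tuning to $\delta$ in Theorem 1 is necessary, and the linear confidence cost proposed in [20] does hold for algorithms tuned for typical performance.

### 4.4 Corollaries

**Corollary 1 (Minimax quantile).** *Fix $\kappa\ge3$. For $d\ge7$ and $\delta\le1/8$, the supremum over $\mathcal K$ and $\alpha$ of the minimax $(1-\delta)$-quantile under Assumptions 1–4 is*
$$\widetilde\Theta\Big(\min\big\{T,\ d\sqrt T+d^{3/4}\sqrt{T\log(1/\delta)}\big\}\Big).$$
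*The corresponding minimax expected regret is $\widetilde\Theta(\min\{T,d\sqrt T\})$.*

*Proof.* Combine Theorems 1 and 2. For the expectation, take $\delta=1/T$ in Theorem 1, and note that $R_T\ge0$ for a fixed loss. ∎

**Corollary 2 (Adaptive adversaries).** *Under Assumptions 1–3, there is an algorithm such that, with probability $1-\delta$,*
$$R_T=\widetilde O\Big(d^{3/4}\sqrt{\kappa T\,(d+\log(1/\delta))}\Big).$$

By Theorem 2(a), this is optimal up to logarithms for fixed $\kappa\ge3$ and $\delta\le e^{-d}$.

*Proof.* By John's theorem, choose affine coordinates with $\mathbb B\subset\mathcal K\subset d\mathbb B$. Take a $1/T$-net of $(1-1/T)\mathcal K$ of size at most $(3dT)^d$. For every $x\in\mathcal K$, some net point $x'$ lies in $(1-1/T)x+\mathcal K/T$. By convexity, $R_T(x)\le R_T(x')+1$. Apply Theorem 1 with $\delta/(3dT)^d$ and a union bound. ∎

**Corollary 3 (Smooth convex losses).** *Replace strong convexity by convexity in Assumptions 1–4. Let $D$ be the diameter of $\mathcal K$ and $\Gamma=d+d^{3/4}\sqrt{\log(1/\delta)}$. There is an algorithm such that, with probability $1-\delta$,*
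$$R_T=\widetilde O\big((\beta D^2)^{1/3}(\Gamma T)^{2/3}+\Gamma\sqrt T\big).$$

This removes the barrier parameter from the $T^{2/3}$ bound of Saha and Tewari [18].

*Proof.* Choose $\alpha$ so that $\alpha D^2T=(\beta D^2)^{1/3}(\Gamma T)^{2/3}$. The claim is trivial if $\alpha D^2>1$. Otherwise apply Theorem 1 to $\frac12(f_t+\frac\alpha2|x-x_0|^2)$. The regret is $\widetilde O(\Gamma\sqrt{(1+\beta/\alpha)T})+\alpha D^2T$. ∎

## 5 Conclusion

For well-conditioned losses, active constraints do not raise the minimax expected regret above $\widetilde O(d\sqrt T)$. On the worst convex body, confidence costs an additional $d^{3/4}\sqrt{T\log(1/\delta)}$.

Three questions remain. We have not shown that the factor $\sqrt\kappa$ is optimal. For adaptive adversaries at constant confidence, the exponent of $d$ lies between $1$ and $5/4$. Finally, our algorithm uses exact moments and optimal designs, and we make no claim about its running time.

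## Appendix A. Auxiliary Lemmas

Besides standard concentration inequalities [6], we use three known results. Below, $G$ is a standard Gaussian vector.

**(F1)** A centered log-concave real random variable $Y$ of variance one has $\mathbb P(|Y|>u)\le e^{1-u}$ [16]. Hence $\mathbb EY^4\le C$, $\mathbb E|Y|\ge c$, and $\mathbb Ee^{uY}\le e^{Cu^2}$ for $|u|\le1/2$.

**(F2)** If $V$ is $k$-strongly convex on a convex body, the density proportional to $e^{-V}$ has covariance at most $I/k$ [4].

**(F3)** There is an absolute constant $c_0$ with the following property. If the uniform law on a convex body $\Omega\subset\mathbb R^n$ is centered and has identity covariance, then $\mathbb E\|G\|_\Omega\le C\log^{c_0}(n+1)$ [3]. The body need not be symmetric.

### A.1 A Wide Gaussian Fits in the Domain

**Lemma 1.** *Let $V$ be continuous and convex on $\mathcal K$. Let $p\propto e^{-V}$ have mean $\mu$ and covariance $\Lambda$. Then $\mathbb E_pV\le\min V+2d$. Moreover, with $\psi=C\log^{c_0}(2d)$ and any $u>0$,*
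$$\mathbb P\big(\|\Lambda^{1/2}G\|_{\mathcal K-\mu}>\psi(1+3u)\big)\le e^{-u^2/2}.$$

*Proof.* Assume $\mu=0$, $\Lambda=I$ and $\min V=V(\hat x)=0$. Since $V((x+\hat x)/2)\le V(x)/2$, a change of variables gives $\mathbb E_pe^{V/2}\le2^d$. Thus $\mathbb E_pV\le2d$ and $\mathbb E_pV^4\le Cd^4$.

For an integer $k$, consider the convex body
$$\Omega=\{(x,z)\in\mathcal K\times\mathbb R^k:\ |z|\le1-V(x)/k\}.$$
The $x$-marginal of its uniform law is proportional to $hp$, where $h=e^V(1-V/k)_+^k$. We have $1-V^2/k\le h\le1$, so $\|1-h\|_{L^2(p)}\le Cd^2/k$.

By (F1), $\mathbb E_p\langle w,X\rangle_+\ge c$ for every unit vector $w$, so $\mathcal K\supset c\mathbb B$. Take $k$ to be a large constant multiple of $d^2$. By Cauchy–Schwarz and (F1), the mean $\mu'$ and covariance $\Lambda'$ of the marginal then satisfy $-\mu'\in\mathcal K$ and $\Lambda'\succeq I/2$.

Apply (F3) to an isotropic affine image of $\Omega$, and project onto $x$. This gives $\mathbb E\|\Lambda'^{1/2}G\|_{\mathcal K-\mu'}\le C\log^{c_0}(2d)$. Since $\mathcal K-\mu'\subset2\mathcal K$ and $\Lambda'\succeq I/2$, Jensen's inequality yields $\mathbb E\|G\|_{\mathcal K}\le\psi$.

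Finally, every $w$ in the polar of $\mathcal K$ satisfies $|w|/\sqrt{2\pi}=\mathbb E\langle w,G\rangle_+\le\psi$. So $\|\cdot\|_{\mathcal K}$ is $3\psi$-Lipschitz, and Gaussian concentration gives the tail bound. ∎

### A.2 A Design with an Affine Variance Bound

**Lemma 2.** *Let $J$ be a convex body with $0$ in its interior, and let $\zeta\in(0,1/2]$. There are a vector $b$ and a distribution on $J$, with mean $\nu\in\zeta J$ and covariance $S\succ0$, such that*
$$\|v\|^2_{S^{-1}}\le2d\min\{1+\langle b,v\rangle,\ 1/\zeta\}\qquad\text{for all }v\in J.$$

*Proof.* Let $\pi^0$ maximize $\log\det\mathbb EVV^\top$ among centered laws on $J$, and let $\pi^1$ maximize it among all laws on $J$. Both exist by compactness. Call their second-moment matrices $S^0$ and $S^1$.

First-order optimality gives $\|v\|^2_{(S^1)^{-1}}\le d$ on $J$. It also gives $\mathbb E\|V\|^2_{(S^0)^{-1}}\le d$ for every centered law on $J$. The function
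$$h(v)=\sup\{\mathbb E\|V\|^2_{(S^0)^{-1}}:\ V\in J,\ \mathbb EV=v\}$$
is finite and concave on $J$, with $h(0)\le d$. Let $d\cdot b$ be a supergradient at $0$. Then $\|v\|^2_{(S^0)^{-1}}\le h(v)\le d(1+\langle b,v\rangle)$.

Take the mixture $(1-\zeta)\pi^0+\zeta\pi^1$. If $\bar v$ is the mean of $\pi^1$, the mixture has mean $\zeta\bar v$. Its covariance is $(1-\zeta)S^0+\zeta S^1-\zeta^2\bar v\bar v^\top\succeq(S^0+\zeta S^1)/2$. ∎

### A.3 Change of Measure

**Lemma 3.** *Let $\mathbb P_i$ be the law of an algorithm's interaction with the fixed loss $f_i$ under standard Gaussian noise, for $i=0,\dots,n$. Let $\mathcal A=\{\sum_t|X_t|^2\le b\}$ and $\delta\le1/8$. Suppose that $\mathbb P_0(\mathcal A)\ge1/2$, and that every sequence of at most $T$ points with $\sum_t|x_t|^2\le b$ satisfies*
$$\frac1{2n}\sum_{i=1}^n\sum_t(f_i-f_0)(x_t)^2\le\frac18\log\frac1\delta .$$
*Then $\mathbb P_i(\mathcal A)>\delta$ for some $i\ge1$.*

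*Proof.* Stop the interaction just before the first query that would exceed the budget $b$. The event $\mathcal A$ is determined by the stopped transcript. By the chain rule, for some $i$ the divergence of the stopped transcripts satisfies $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le\frac18\log(1/\delta)$. By data processing, this divergence is at least $\frac12\log(1/\mathbb P_i(\mathcal A))-\log2$. Hence $\mathbb P_i(\mathcal A)\ge\delta^{1/4}/4>\delta$. ∎

## Appendix B. Proof of Theorem 1

We show $R_T(x)\le CH\log T$, which is the stated bound. We may assume $H\le T$.

Since the losses are 1-strongly convex with values in $[0,1]$, the diameter satisfies $D^2\le8$. Convexity and smoothness give
$$-5\kappa\le\langle\nabla f_t(y),z-y\rangle\le1\qquad(y,z\in\mathcal K).\tag{1}$$
Also $Q_1(\mu_1)\le8H\le AH$, so every epoch contains at least one round.

Put $M=\sqrt m\,d/\zeta=2mdT/H$. For $c_2\ge6$, the parameter choices imply
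$$\kappa,\ md\le T,\qquad \zeta\le\frac H{2T}\le\rho_t^2\le1,\qquad \kappa\zeta^2\le1,\qquad \frac{\eta B}\gamma\le\frac1{c_2\sqrt T},\qquad 16B^2ML\le H.\tag{2}$$

### B.1 One Round

Fix a round, drop the index $t$, and condition on the past and the current loss. For $x\in\mathcal K$, define
$$v=x-\mu,\qquad \tau=\max\{1,|v|/\rho\}\le4\sqrt T,\qquad a=\tau+\langle b,v\rangle .$$
Applying Lemma 2 to $v/\tau\in J$ gives $a\ge0$ and
$$\|v\|^2_{\Sigma^{-1}}\le8md\min\{\tau a,\ \tau^2/\zeta\}.\tag{3}$$
Consequently,
$$|\langle\hat g,v\rangle|\le3B^2M\tau,\qquad \mathbb E\langle\hat g,v\rangle^2\le8B^2md\,\tau a.\tag{4}$$

The function $\eta F$ is $(\eta n/8)$-strongly convex, so (F2) gives $\operatorname{tr}\Lambda\le8\rho^2$. Write $X^\circ=\mu+U+W$, whether or not this point is played. Then
$$\kappa\,\mathbb E|X^\circ-\mu|^2\le\frac{\kappa\zeta^2\rho^2}4+\frac{\kappa\rho^2}{4m}+8\kappa\gamma^2\rho^2\le9\rho^2.\tag{5}$$

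Let $q=T^{-20}$. For $c_1$ large, $\mathbb P(E\cap E')\ge1-q$, and clipping changes the conditional mean of $Y$ by at most $q$. To see this, use Lemma 1 for $E$ and sub-Gaussian tails for the clipping. For $E'$, the norm $\|W\|_{\Sigma^{-1}}$ is dominated by $|G|$. The norm $\|U-\nu/2\|_{\Sigma^{-1}}$ has mean at most $\sqrt d$, and changing one $V_l$ changes it by at most $\sqrt{8d/(m\zeta)}$. By McDiarmid's inequality, it exceeds $\sqrt d+u\sqrt{d/\zeta}$ with probability at most $e^{-u^2/4}$.

**Lemma 4 (Bias).** *For every $x\in\mathcal K$,*
$$\mathbb Ef(X)-f(x)\le-\mathbb E\langle\hat g,v\rangle-\frac{|v|^2}5+\frac{\rho^2a}2+C\rho^2\tau .$$

*Proof.* On $\mathcal K$, let $r(z)=f(z)-f(\mu)-\langle\nabla f(\mu),z-\mu\rangle$. Then $0\le r(z)\le\kappa|z-\mu|^2/2\le4\kappa$ and $|\nabla r(z)|\le\kappa|z-\mu|$. Extend $r$ to $\mathbb R^d$ by composing it with the Euclidean projection onto $\mathcal K$. The extension is $3\kappa$-Lipschitz. Put
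$$\theta=\Sigma^{-1}v,\qquad s=\|v\|_{\Sigma^{-1}}=\|\theta\|_\Sigma,\qquad w=\mathbb E[\mathbf 1_E\nabla r(X^\circ)].$$

*Step 1: removing the truncations.* By (1), the random variable $f(\mu)+\langle\nabla f(\mu),U+W\rangle+r(X^\circ)$ has $L^4$ norm at most $C\kappa$. It equals $f(X)$ on $E$. Since $Z$ is centered with covariance $\Sigma$, Hölder's inequality gives
$$\mathbb E\langle\hat g,v\rangle\le\langle\nabla f(\mu),v\rangle+\mathbb E[r(X^\circ)\langle\theta,Z\rangle]+C\kappa q^{1/4}s.$$

*Step 2: the Gaussian part.* Gaussian integration by parts and the bound $|\gamma^2\Lambda\theta|\le3s$ give
$$\mathbb E[r(X^\circ)\langle\theta,W\rangle]=\langle\gamma^2\Lambda\theta,\mathbb E\nabla r(X^\circ)\rangle\le\langle\gamma^2\Lambda\theta,w\rangle+9\kappa qs.$$

*Step 3: the design part.* Put $\xi=(V_1-\nu)/(2m)$ and $X'=X^\circ-\xi$. By symmetry among the $V_l$,
$$\mathbb E[r(X^\circ)\langle\theta,U-\nu/2\rangle]\le m\,\mathbb E[\mathbf 1_E\,r(X^\circ)\langle\theta,\xi\rangle]+4\kappa\sqrt q\,s.$$
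The vector $\xi$ is centered and independent of $(X',E)$. It satisfies
$$|\xi|\le\rho/m,\qquad m\,\mathbb E\xi\xi^\top=S/(4m),\qquad \mathbb E|\langle\theta,\xi\rangle|\le s/\sqrt m.$$
On $E$, both $X'$ and $X^\circ$ lie in $\mathcal K$, because $\nu\in J$. A first-order expansion of $r$ at $X'$ therefore gives
$$m\,\mathbb E[\mathbf 1_E\,r(X^\circ)\langle\theta,\xi\rangle]\le\Big\langle\frac{S\theta}{4m},\,\mathbb E[\mathbf 1_E\nabla r(X')]\Big\rangle+\frac{\kappa\rho^2s}{2m^{3/2}}.$$
We have $|\mathbb E[\mathbf 1_E\nabla r(X')]-w|\le\kappa\rho/m$ and $|S\theta/(4m)|\le\rho s/(2\sqrt m)$. So the right side is at most $\langle S\theta/(4m),w\rangle+\kappa\rho^2s/m^{3/2}$.

*Step 4: combining the parts.* The main terms of Steps 2 and 3 add up to $\langle\Sigma\theta,w\rangle=\langle v,w\rangle$. By (3) and $m\ge\kappa\sqrt d$,
$$\frac{\kappa\rho^2s}{m^{3/2}}\le\rho^2\sqrt{8\tau a}.$$
By (2) and (3), the terms containing $q$ are also at most $C\rho^2\sqrt{\tau a}$. Hence
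$$\mathbb E\langle\hat g,v\rangle\le\langle\nabla f(\mu)+w,v\rangle+\rho^2a/2+C\rho^2\tau.\tag{6}$$

*Step 5: strong convexity.* The function $r$ is nonnegative and 1-strongly convex on $\mathcal K$. So on $E$,
$$\langle\nabla r(X^\circ),v\rangle\le r(x)-\tfrac12|x-X^\circ|^2+\kappa|X^\circ-\mu|^2\le r(x)-\tfrac14|v|^2+2\kappa|X^\circ-\mu|^2.$$
Together with (5) and $\mathbb P(E)\ge4/5$, this gives
$$\langle\nabla f(\mu)+w,v\rangle\le f(x)-f(\mu)-|v|^2/5+18\rho^2.$$
Finally, (1), (2), (5) and $\nu\in\zeta J$ give
$$\mathbb Ef(X)-f(\mu)\le\zeta/2+5\kappa\sqrt q+9\rho^2/2\le C\rho^2.$$
Substituting the last two bounds into (6) proves the lemma. ∎

### B.2 Concentration

Fix the comparator $x$, and let $v_t,\tau_t,a_t$ be the quantities above in round $t$. They are predictable. In this subsection, $t$ counts rounds globally. We claim that the following three statements hold together with probability at least $1-\delta$.

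**(i)** $\sum_{t\le T}(f_t(X_t)-\mathbb E_tf_t(X_t))\le H$.

By the Azuma–Hoeffding inequality, this fails with probability at most $e^{-L}$.

**(ii)** $\sum_{t\le T}\mathbf 1_{E_t'}\|Z_t\|^2_{\Sigma_t^{-1}}\le3dT$.

The summands lie in $[0,B^2M]$ and have conditional mean at most $d$. Since $e^u\le1+2u$ on $[0,1]$, the sum exceeds $2dT+B^2ML$ with probability at most $e^{-L}$. By (2), $B^2ML\le T$.

**(iii)** For every interval $I$ of rounds, with $k=\lceil\max_{t\in I}\tau_t\rceil$,
$$\sum_{t\in I}\big(\langle\hat g_t,v_t\rangle-\mathbb E_t\langle\hat g_t,v_t\rangle\big)\le\frac12\sum_{t\in I}\rho_t^2a_t+kH.$$

Fix the start of $I$ and an integer $k\le4T$. Put $\lambda=1/(16B^2Mk)$ and $D_t=\mathbf 1\{\tau_t\le k\}\langle\hat g_t,v_t\rangle$. By (4) and (2),
$$|\lambda D_t|\le1,\qquad \lambda\,\mathbb E_tD_t^2\le\frac{md}{2M}a_t\le\frac{\rho_t^2a_t}2.$$
Since $e^u\le1+u+u^2$ for $u\le1$, the process $\exp\sum_t\big(\lambda(D_t-\mathbb E_tD_t)-\lambda^2\mathbb E_tD_t^2\big)$ is a supermartingale. By Ville's inequality, it ever exceeds $e^L$ with probability at most $e^{-L}$. Moreover $L/\lambda\le kH$ by (2). A union bound over the at most $4T^2$ choices gives (iii).

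The total failure probability is at most $(4T^2+2)e^{-L}\le\delta$. Assume (i)–(iii) from now on.

### B.3 Exponential Weights

Consider an epoch with $N$ rounds, indexed locally. Write $F,Q,n,\mu$ for $F_{N+1},Q_{N+1},n_{N+1},\mu_{N+1}$.

**Lemma 5.** $F(x)\ge\frac n{32}|x-\mu|^2-CH\log T$.

*Proof.* For $z\sim p_t$, the random variable $\langle b_t,z-\mu_t\rangle$ is centered. It is at least $-1-|z-\mu_t|/\rho_t$, because $a\ge0$ at every point of $\mathcal K$. Since $\operatorname{tr}\Lambda_t\le8\rho_t^2$, its first absolute moment is bounded by a constant. By (F1), $\|b_t\|_{\Lambda_t}\le C$. Also,
$$\|\hat g_t\|_{\Lambda_t}\le\frac B\gamma\,\mathbf 1_{E'_t}\|Z_t\|_{\Sigma_t^{-1}}\le\frac B\gamma\,B\sqrt M\le\frac B\gamma\sqrt T.$$
So for $c_2$ large, (2) gives $\eta\|\hat g_t-\rho_t^2b_t\|_{\Lambda_t}\le1/2$.

Let $\Phi_t$ be the average of $e^{-\eta F_t}$ over $\mathcal K$. Then $\Phi_1\le1$, and (F1) gives
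$$\log(\Phi_{t+1}/\Phi_t)\le C\eta^2\|\hat g_t-\rho_t^2b_t\|^2_{\Lambda_t}.$$
Summing and using (ii) and (2), we get $\log\Phi_{N+1}\le Cd$.

Let $\hat x$ minimize $F$. By (4) and the bound $-\langle b,v\rangle\le\tau$, we have $\max F\le CT^3$. Integrate $e^{-\eta F}$ over $(1-T^{-3})\hat x+T^{-3}\mathcal K$ and use convexity:
$$\log\Phi_{N+1}\ge-3d\log T-\eta(1-T^{-3})F(\hat x)-C\eta.$$
Since $d/\eta=H$, it follows that $F(\hat x)\ge-CH\log T$.

Strong convexity gives $F(z)\ge F(\hat x)+\frac n{16}|z-\hat x|^2$ on $\mathcal K$. Jensen's inequality and Lemma 1 give $F(\mu)\le F(\hat x)+2H$, so $\frac n{16}|\mu-\hat x|^2\le2H$. The claim now follows from $|x-\hat x|^2\ge\frac12|x-\mu|^2-|\mu-\hat x|^2$. ∎

### B.4 Summing over Epochs

Let $\mathcal R=\sum_{t\le N}(\mathbb E_tf_t(X_t)-f_t(x))$ for the epoch above, and let $k=\lceil\max_{t\le N}\tau_t\rceil$. Add Lemma 4 over its rounds and apply (iii). Then substitute $a_t=\tau_t+\langle b_t,v_t\rangle$ and use $C\rho_t^2\tau_t\le|v_t|^2/20+C'\rho_t^2$. This gives
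$$\mathcal R\le-\sum_t\langle\hat g_t-\rho_t^2b_t,v_t\rangle-\frac18\sum_t|v_t|^2+C\sum_t\rho_t^2+kH.$$
Now $\sum_t\rho_t^2\le CH\log T$ and $\sum_t|v_t|^2\ge Q(x)-8H$. Therefore
$$\mathcal R\le-F(x)-\frac{Q(x)}{16}+CH\log T+kH.\tag{7}$$

Every played round passed the restart test, so
$$n_t|v_t|^2\le2Q_t(x)+2Q_t(\mu_t)\le2Q(x)+2AH.$$
Hence
$$kH\le H+H\sqrt{2A}+\sqrt{2HQ(x)}\le17H+H\sqrt{2A}+Q(x)/32.$$
Insert this bound and Lemma 5 into (7), and use $Q(\mu)\le2Q(x)+2n|x-\mu|^2$. We obtain
$$\mathcal R\le CH\log T+H\sqrt{2A}-\frac{Q(\mu)}{64},$$
where $C$ does not depend on $c_3$.

If the epoch ends with a restart, then $Q(\mu)>AH$. For $c_3$ large, this makes $\mathcal R\le0$. The last epoch has $\mathcal R\le C'H\log T$. Summing over epochs and adding (i) proves the theorem. ∎

## Appendix C. Proof of Theorem 2

Here and in Appendix D, we construct functions $f$ with values in $[-1,3]$ that are $\frac12$-strongly convex and $\frac32$-smooth. The actual losses are $(1+f)/4$. This rescaling divides the regret by 4 and only decreases the divergences, so we compute with $f$.

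### C.1 Part (a)

**The vectors.** By Bertrand's postulate, choose an odd prime $p\ge d/6$ with $2p+1\le d$. Put $\chi=p^{-1/2}$. For $(k,l)\in\mathbb Z_p^2$, consider the vector
$$p^{-1/2}\big(e^{2\pi\mathrm i(kz^2+lz)/p}\big)_{z\in\mathbb Z_p}\in\mathbb C^p=\mathbb R^{2p}.$$
Call these unit vectors $w_1,\dots,w_n$, where $n=p^2$. Vectors with the same $k$ are orthonormal. For different values of $k$, the complex inner product is a normalized quadratic Gauss sum, of modulus $\chi$. So for the real inner product,
$$|\langle w_i,w_j\rangle|\le\chi\quad(i\ne j),\qquad \frac1n\sum_i\langle w_i,y\rangle^2\le\chi^2|y|^2.\tag{8}$$

**The domain.** Let $P=\operatorname{conv}\{0,(w_1,1),\dots,(w_n,1)\}\subset\mathbb R^d$. Let $\mathcal K$ be the orthogonal product of $P$ with a centered cube of diameter at most one in $(\operatorname{span}P)^\perp$. Then $|x|^2\le3$ on $\mathcal K$.

Write the $P$-component of $x\in\mathcal K$ as $(y,\lambda)=\sum_jc_j(w_j,1)$ with $c_j\ge0$. Thus $\lambda=\sum_jc_j\le\min\{1,|x|\}$. The coefficients $c_j$ need not be unique and are used only in the analysis.

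**The losses.** Set
$$a^2=\min\Big\{1,\ \tfrac14p^{3/4}\sqrt{\log(1/\delta)/T}\Big\},\qquad \omega=10a\chi.$$
Let $\phi(s)=\int_0^{s_+}\min\{1,u/\omega\}\,du$, so that $(s-\omega)_+\le\phi(s)\le s_+$. Define
$$s_j(x)=\langle w_j,y\rangle-2\chi\lambda,\qquad h_i(x)=\langle w_i,y\rangle-\sum_{j\ne i}\langle w_i,w_j\rangle\,\phi(s_j(x)),$$
$$f_0(x)=\tfrac12|x|^2,\qquad f_i(x)=\tfrac12|x|^2-a\,h_i(x).$$
By (8),
$$c_j-3\chi\lambda\le s_j\le c_j-\chi\lambda.\tag{9}$$

**Curvature.** By (9), at most $1/\chi$ indices have $s_j>0$ at any point of $\mathcal K$. By (8), the vectors $(w_j,-2\chi)$ with these indices have a Gram matrix of norm at most $2+4\chi\le5$. Since $0\le\phi''\le1/\omega$, the Hessian of $h_i$ has norm at most $5\chi/\omega=1/(2a)$ almost everywhere on $\mathcal K$. As $h_i$ has a Lipschitz gradient, $f_i$ is $\frac12$-strongly convex and $\frac32$-smooth on $\mathcal K$.

**Size of the signal.** Put $e_j=c_j-\phi(s_j)$ and $y'=\sum_je_jw_j$. By (9), $0\le e_j\le\min\{c_j,\ 3\chi\lambda+\omega\}$. Moreover,
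$$h_i(x)=\langle w_i,y'\rangle+\phi(s_i).$$
In particular $|h_i|\le\lambda$, so $f_i$ takes values in $[-1,3]$. By (8),
$$|y'|^2\le\sum_je_j^2+\chi\Big(\sum_je_j\Big)^2\le4\chi\lambda^2+\omega\lambda.$$
Using (8) again, together with $\sum_i\phi(s_i)^2\le\lambda^2$, we get
$$\frac1{2n}\sum_ih_i(x)^2\le\chi^2|y'|^2+\chi^4\lambda^2\le\chi^3\big(5|x|^2+10a|x|\big).\tag{10}$$

**Regret.** At $x=\frac a2(w_i,1)$, we have $s_j\le0$ for all $j\ne i$. So $h_i=a/2$ and $f_i=-a^2/4$ there. At every point of $\mathcal K$, $f_i(x)\ge-a|x|$.

Let $\mathcal A=\{\sum_t|X_t|^2\le a^2T/64\}$. On $\mathcal A$ we have $\sum_t|X_t|\le aT/8$, so the regret for every $f_i$ with $i\ge1$ is at least $a^2T/8$. Off $\mathcal A$, the regret for $f_0$ is at least $a^2T/128$.

If $\mathbb P_0(\mathcal A)<1/2$, then $f_0$ is the required instance. Otherwise, (10) shows that every sequence within the budget satisfies
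$$\frac1{2n}\sum_i\sum_t(f_i-f_0)(x_t)^2\le a^4T\chi^3\Big(\frac5{64}+\frac{10}8\Big)\le\frac18\log\frac1\delta .$$
Lemma 3 then gives an index $i$ with $\mathbb P_i(\mathcal A)>\delta$. In both cases the regret is at least $ca^2T$ with probability greater than $\delta$. ∎

### C.2 Part (b)

Let $a^2=\min\{1,d/(8\sqrt T)\}$. For $\theta$ uniform on $\{\pm a/\sqrt d\}^d$, take $f_\theta(x)=\frac12|x|^2-\langle\theta,x\rangle$. The regret is $\frac12\sum_t|X_t-\theta|^2$.

Stop just before $\sum_t|X_t|^2$ would exceed $4a^2T$. If this happens, the regret over all $T$ rounds is at least $a^2T/2$, by the triangle inequality. Estimate the signs of $\theta$ by those of $\bar X=\frac1T\sum_tX_t$ if there is no stop, and arbitrarily otherwise.

Flipping coordinate $i$ of $\theta$ changes the stopped transcript by divergence $\frac{2a^2}d\,\mathbb E\sum_tX_{t,i}^2$. The average of this over $i$ is at most $8a^4T/d^2\le1/8$. By Pinsker's inequality, the expected fraction of wrong signs is at least $3/8$.

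So for some $\theta$, that fraction is at least $1/8$ with probability at least $2/7>\delta$. On this event, either the interaction stopped, or the regret is at least $\frac T2|\bar X-\theta|^2\ge a^2T/16$. ∎

## Appendix D. Proof of Theorem 3

Let $a^2=\Delta/(32T)$. Take $f_0=\frac12|x|^2$ and $f_i=f_0-ax_i$ for $i\le d$, rescaled as in Appendix C. The hypothesis gives $\mathbb P_0(\mathcal A)\ge1/2$ for $\mathcal A=\{\sum_t|X_t|^2\le8R\}$. Every sequence within this budget satisfies
$$\frac1{2d}\sum_i\sum_ta^2x_{t,i}^2\le\frac{4a^2R}d\le\frac18\log\frac1\delta.$$
By Lemma 3, $\mathbb P_i(\mathcal A)>\delta$ for some $i$. Since $a^2T\ge32R$, the regret for $f_i$ on $\mathcal A$ is at least
$$\tfrac12\big(a\sqrt T-\sqrt{8R}\big)^2\ge a^2T/8=\Delta/256.$$
Dividing by 4 for the rescaling proves the theorem. ∎
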